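\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\title{Smoothness of Denoising Inference by Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoising variational autoencoder (DVAE) trains its inference model on inputs corrupted by Gaussian noise of variance $\sigma^2$.
Shu, Bui, Zhao, Kochenderfer, and Ermon proved that, when the true posteriors belong to the variational exponential family, the optimal inference model averages their natural parameters and has Lipschitz constant $O(1/\sigma^2)$.
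The usual way to obtain such a bound is to study the sensitivity of the averaging weights and then transfer the estimate to the average.
We show that both steps can be skipped. Exchanging two summation indices cancels the normalizing constants and gives an exact formula for the difference of two outputs, and the bound follows from $|\tanh t|\le|t|$.
Together with the classical geometric-mean description of the minimizer, this proves the whole theorem without Bregman divergences, Jacobians, or matrix norms. The resulting constant has no factor of dimension or sample size.
\end{abstract}

\section{Introduction}

Variational autoencoders \cite{kingma,rezende} fit a latent variable model together with an inference model that predicts the posterior of each observation. The denoising variant, introduced in \cite{im}, perturbs the observation before the inference model sees it. Shu et al.\ \cite{shu} interpreted this perturbation as a regularizer. Their main result, Theorem~1 of \cite{shu}, identifies the optimal inference model as a kernel average of natural parameters and bounds its Lipschitz constant by $O(1/\sigma^2)$. To find the minimizer, they pass to a Bregman divergence and invoke the centroid theorem of \cite{banerjee}. To prove smoothness, they differentiate the normalized kernel weights and estimate the resulting Jacobian.

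In this paper, we give a shorter proof from first principles. For the minimizer, we use the known fact that a normalized geometric mean minimizes a weighted sum of Kullback-Leibler divergences \cite{heskes}, and we include its one-line derivation. Our contribution is the proof of smoothness, which is the longer part in \cite{shu}. We write the difference of the outputs at two inputs as a sum over \emph{pairs} of training points. The coefficients are nonnegative with total at most one, and each vector in the sum already satisfies the desired bound. No estimate of the kernel weights is needed.

\section{Background and Notation}

\subsection{Exponential Families}

Fix a $\sigma$-finite base measure $\nu$ on the latent space and a statistic $T$ with values in $\R^m$. The associated exponential family $\Q$ consists of the $\nu$-densities
\begin{equation}
q_\eta(z)=\frac{e^{\eta^\top T(z)}}{\int e^{\eta^\top T}\,d\nu},
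\qquad
\eta\in\Omega=\Big\{\eta\in\R^m:\int e^{\eta^\top T}\,d\nu<\infty\Big\}.
\end{equation}
The family is minimal when distinct parameters give distinct distributions. We write $\KL{q}{p}=\E_q\ln(q/p)$. By Gibbs' inequality, this quantity is nonnegative and vanishes only when $q$ and $p$ are the same distribution. We denote the Euclidean norm on the input space $\R^d$ by $\|\cdot\|_2$, and let $\|\cdot\|$ be an arbitrary norm on $\R^m$.

\subsection{The Denoising Objective}

Fix a generative model $p_\theta$ and training points $x^{(1)},\dots,x^{(n)}\in\R^d$, and abbreviate the true posteriors as $p_i(z)=p_\theta(z\mid x^{(i)})$. We work with an amortization family of infinite capacity, so every measurable $f:\R^d\to\Omega$ is an admissible inference model. For $\sigma>0$, the DVAE chooses $f$ to minimize
\begin{equation}
J_\sigma(f)=\frac1n\sum_{i=1}^n\int\Normal(x\mid x^{(i)},\sigma^2I)\,\KL{q_{f(x)}}{p_i}\,dx.
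\end{equation}
Let $\rho(x)=\frac1n\sum_i\Normal(x\mid x^{(i)},\sigma^2I)$ be the density of the noisy input, and define
\begin{equation}
K_\sigma(x,y)=\exp\Big(-\frac{\|x-y\|_2^2}{2\sigma^2}\Big),
\qquad
w_i(x)=\frac{K_\sigma(x,x^{(i)})}{\sum_jK_\sigma(x,x^{(j)})}.
\end{equation}
Since $\frac1n\Normal(x\mid x^{(i)},\sigma^2I)=\rho(x)w_i(x)$, we have
\begin{equation}\label{eq:local}
J_\sigma(f)=\int\rho(x)\,\ell_x(q_{f(x)})\,dx,
\qquad\text{where}\qquad
\ell_x(q)=\sum_{i=1}^nw_i(x)\,\KL{q}{p_i}.
\end{equation}
The objective can therefore be minimized one input at a time. This observation is Lemma~1 of \cite{shu}, and \cite{alain} used it earlier for denoising autoencoders with squared loss. The kernel is printed in \cite{shu} without the square on the norm; Appendix~\ref{app:kernel} covers that reading as well.

\section{Smoothness of the Optimal Inference Model}

\subsection{The Theorem and the Pairwise Formula}

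The following is Theorem~1 of \cite{shu}, with an explicit constant. Its proof is in Appendix~\ref{app:proofs}.

\begin{restatable}{theorem}{ThmMain}\label{thm:main}
Suppose that $\Q$ is a minimal exponential family and that $p_i=q_{\eta^{(i)}}$ with $\eta^{(i)}\in\Omega$ for each $i$. For every $\sigma>0$ and $x\in\R^d$, the vector
\begin{equation*}
f^*_\sigma(x)=\sum_{i=1}^nw_i(x)\,\eta^{(i)}
\end{equation*}
lies in $\Omega$ and parameterizes the unique minimizer of $\ell_x$ over $\Q$. Up to changes on a null set, $f^*_\sigma$ is the unique minimizer of $J_\sigma$. Moreover, for all $x,y\in\R^d$,
\begin{equation*}
\|f^*_\sigma(x)-f^*_\sigma(y)\|\le\frac{C}{2\sigma^2}\,\|x-y\|_2,
\qquad
C=\max_{i,j}\|x^{(i)}-x^{(j)}\|_2\,\|\eta^{(i)}-\eta^{(j)}\|.
\end{equation*}
\end{restatable}

The proof in \cite{shu} measures both inputs and outputs in the $\ell_1$ norm. That case follows by taking $\|\cdot\|=\|\cdot\|_1$, since $\|x-y\|_2\le\|x-y\|_1$.

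The Lipschitz bound comes from an exact formula. Draw an index $I$ with probabilities $w_i(x)$ and, independently, an index $J$ with probabilities $w_j(y)$. Then Eq.~\eqref{eq:pairs} of the proof reads
\begin{equation}\label{eq:formula}
f^*_\sigma(x)-f^*_\sigma(y)
=\E\bigg[\tanh\bigg(\frac{(x-y)^\top(x^{(I)}-x^{(J)})}{2\sigma^2}\bigg)\big(\eta^{(I)}-\eta^{(J)}\big)\bigg].
\end{equation}
To interpret it, suppose we are told which two training points produced the noisy inputs $x$ and $y$, but not which produced which. The two assignments contribute with opposite signs, so only the difference of their probabilities survives. That difference is the hyperbolic tangent in Eq.~\eqref{eq:formula}. When $x$ is close to $y$ or $\sigma$ is large, the assignments are almost equally likely and almost cancel.

Both devices behind the formula are classical. Symmetrizing a double sum is the standard proof of Chebyshev's sum inequality \cite{hlp}, and the cancellation of normalizing constants under a swap underlies replica-exchange Monte Carlo \cite{hukushima}. We have not seen Eq.~\eqref{eq:formula} stated or used for this theorem, although so elementary an identity may well have appeared elsewhere.

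\subsection{Which Steps Does Symmetrization Remove?}

We know of no published proof of Theorem~\ref{thm:main} other than the original. However, other proofs of the Lipschitz bound can be assembled from the literature, and we compare with these too.

\textbf{Differentiating the weights.} \cite{shu} applies the quotient rule to $w_i$, bounds the gradient entrywise, passes between two matrix norms, and finishes with the mean value inequality. A cleaner version uses the softmax Jacobian \cite{gao,nair} or Theorem~1 of \cite{dytso}, which expresses the Jacobian of $f^*_\sigma$ as $\sigma^{-2}$ times a conditional covariance. This is the shortest earlier route we know. It still has three stages: derive the Jacobian, bound its operator norm uniformly, and integrate along a segment. Eq.~\eqref{eq:formula} is a finite-difference counterpart of the covariance identity. Its derivation only regroups a finite sum, and its left side is already the quantity to be bounded.

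\textbf{Bounding ratios of the weights.} The analysis of the exponential mechanism \cite{mcsherry,epasto} also avoids derivatives. After removing the common quadratic term from the exponents, one bounds the change in the numerator and in the denominator of $w_i$. One then converts this multiplicative estimate to total variation, and converts total variation to a bound on the average. The sharp form of the first conversion, which also involves a hyperbolic tangent, is Theorem~5.1 of \cite{cohen}. In our argument the denominators cancel exactly, and neither conversion occurs.

\textbf{Finding the minimizer.} Here we claim no new idea. The logarithmic opinion pool identity of \cite{heskes} replaces both the Bregman representation and the centroid theorem, and \cite{dymetman} treats exponential families in a similar algebraic spirit. The log-partition function is never differentiated, so parameters on the boundary of $\Omega$ need no separate treatment.

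\subsection{Does the Shorter Proof Weaken the Bound?}

The estimates in \cite{shu} introduce a sum over the training set and a further factor $\sqrt{nd}$. Neither appears in $C$. In fact, the bound in Theorem~\ref{thm:main} cannot be improved in general by more than a factor of two. Take $n=2$ distinct training points and let $y$ be their midpoint. Then $I\ne J$ with probability $\frac12$, and Eq.~\eqref{eq:formula} becomes
\begin{equation}
f^*_\sigma(x)-f^*_\sigma(y)=\frac12\tanh\bigg(\frac{(x-y)^\top(x^{(1)}-x^{(2)})}{2\sigma^2}\bigg)\big(\eta^{(1)}-\eta^{(2)}\big).
\end{equation}
Letting $x\to y$ along the line through the two points shows that the Lipschitz constant is at least $C/(4\sigma^2)$ for every $\sigma>0$.

\section{Conclusion}

We proved the smoothness theorem of \cite{shu} from two identities. The first is classical and identifies the optimal proposal as a normalized geometric mean. The second writes the difference of two outputs as an average over pairs of training points, with the factor $1/\sigma^2$ visible in every term. The second identity involves the kernel only through its cross-ratios, so the argument also applies to kernels that are not differentiable, such as the one in Appendix~\ref{app:kernel}.

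\appendix

\section{Revisiting the Kernel in \cite{shu}}\label{app:kernel}

\cite{shu} writes the noise as $\Normal(0,\sigma I)$ and prints the kernel as $\exp(-\|x-y\|_2/(2\sigma^2))$. Their proof differentiates the Gaussian kernel of variance $\sigma^2$, so we took that to be the intended one. Our argument also proves the statement for the kernel as printed. The minimization of $\ell_x$ in Part~1 below is valid for any weights that are positive and sum to one. In Part~2, only the value of $t_{ij}=\frac12\ln(a_{ij}/a_{ji})$ changes:
\begin{equation}
t_{ij}=\frac{\big(\|y-x^{(i)}\|_2-\|x-x^{(i)}\|_2\big)+\big(\|x-x^{(j)}\|_2-\|y-x^{(j)}\|_2\big)}{4\sigma^2}.
\end{equation}
The triangle inequality gives $|t_{ij}|\le\|x-y\|_2/(2\sigma^2)$. By Eq.~\eqref{eq:pairs}, the Lipschitz constant is then at most $\max_{i,j}\|\eta^{(i)}-\eta^{(j)}\|/(2\sigma^2)$, which is again $O(1/\sigma^2)$.

\section{Proofs}\label{app:proofs}

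\textbf{Remark.} Divergences may equal $+\infty$. For positive densities $p$ and $q$, the negative part of $\ln(q/p)$ is at most $p/q$ and is thus $q$-integrable. Hence the expectations combined in Eq.~\eqref{eq:pool} never produce $\infty-\infty$.

\ThmMain*

\begin{proof}
\textbf{Part 1 (the minimizer).} Fix $x$ and put $\eta=\sum_iw_i(x)\eta^{(i)}$. The geometric mean $g=\prod_ip_i^{w_i(x)}$ is a positive multiple of $e^{\eta^\top T}$, and it is integrable because $g\le\max_ip_i\le\sum_ip_i$. Thus $\eta\in\Omega$ and $g=c\,q_\eta$, where $c=\int g\,d\nu$. For every $q\in\Q$,
\begin{equation}\label{eq:pool}
\ell_x(q)=\sum_iw_i(x)\,\E_q\ln\frac{q}{p_i}=\E_q\ln\frac qg=\KL{q}{q_\eta}-\ln c.
\end{equation}
By Gibbs' inequality and minimality, $\eta$ is the unique minimizing parameter. By Eq.~\eqref{eq:local}, $f^*_\sigma$ therefore minimizes $J_\sigma$. The minimum is finite, because $c\ge\int\min_ip_i\,d\nu>0$ for all $x$. Since $\rho>0$, any other minimizer equals $f^*_\sigma$ almost everywhere.

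\medskip\noindent
\textbf{Part 2 (the Lipschitz bound).} Fix $x,y$ and put $a_{ij}=w_i(x)w_j(y)$. These numbers are positive and sum to one. In the ratio $a_{ij}/a_{ji}$ the normalizers cancel, and expanding the squares leaves only the cross terms:
\begin{equation}
\frac{a_{ij}}{a_{ji}}
=\frac{K_\sigma(x,x^{(i)})\,K_\sigma(y,x^{(j)})}{K_\sigma(x,x^{(j)})\,K_\sigma(y,x^{(i)})}
=e^{2t_{ij}},
\qquad
t_{ij}=\frac{(x-y)^\top(x^{(i)}-x^{(j)})}{2\sigma^2}.
\end{equation}
Equivalently, $a_{ij}-a_{ji}=(a_{ij}+a_{ji})\tanh t_{ij}$. Grouping the terms $(i,j)$ and $(j,i)$ gives
\begin{equation}\label{eq:pairs}
f^*_\sigma(x)-f^*_\sigma(y)
=\sum_{i,j}a_{ij}\big(\eta^{(i)}-\eta^{(j)}\big)
=\sum_{i<j}(a_{ij}+a_{ji})\tanh(t_{ij})\big(\eta^{(i)}-\eta^{(j)}\big).
\end{equation}
By $|\tanh t|\le|t|$ and the Cauchy-Schwarz inequality, each vector $\tanh(t_{ij})(\eta^{(i)}-\eta^{(j)})$ has norm at most $C\|x-y\|_2/(2\sigma^2)$. Their coefficients are positive and sum to at most one, so the sum obeys the same bound.
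\end{proof}

\end{document}
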